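# Regret Minimization With a Crowd of Scheduled Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Lunghi et al. (2026) studied sleeping experts with as many experts as rounds ($K=T$), assuming that one expert awakens per round and stays forever. For adversarial rewards, they placed the $\alpha$-regret between $\Omega(\alpha^2T)$ and $\mathcal O(\alpha^{3/2}T\sqrt{\log(1/\alpha)\log\log T})$. We determine how far their assumption can be relaxed, under full feedback, against an oblivious adversary, and for $K=T\ge 14/\alpha$.

If the availability schedule is known and each expert awakens at most $r$ times, the worst-case minimax $\alpha$-regret is $\Theta(\alpha^2T\ln(1+\min\{r,1/\alpha\}))$. Their upper bound can therefore be improved on *every* known schedule, and the case $r=1$ answers their open question. If the schedule is arbitrary and visible only through a window of $h$ rounds, the minimax $\alpha$-regret is $\Theta\big(\frac{\alpha^2T^2}{h}\ln(1+\frac{h}{\alpha T})\big)$.

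Finally, for any sequence of known schedules with $K=\mathcal O(T)$, we characterize when sublinear $\alpha$-regret is possible. The only obstruction is a large awakening crowd hidden in the schedule, and the best competitive ratio is always an integer or infinite. Our upper bounds are information-theoretic: the algorithms may take exponential time.

## 1. Introduction

In the *sleeping experts* problem (Kleinberg et al., 2010), a learner repeatedly chooses among the experts that are currently available, and competes with the best ordering of all $K$ experts. For adversarial rewards, the classical regret bound over $T$ rounds is $\mathcal O(\sqrt{TK\log K})$, which says nothing when $K=T$.

Lunghi et al. (2026) obtained guarantees in this regime for the *Awakening Crowd of Experts* (ACE) problem, where the experts available at round $t$ are $1,\dots,t$. Their learner collects an $\alpha$ fraction of the optimal reward, up to an additive loss called the $\alpha$-regret. Their analysis uses the fact that the available sets are nested.

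The ACE schedule has a second special property: the learner knows it beforehand. We show that this property alone supports a stronger adversarial guarantee, even when experts leave and return in any pattern. We then construct instances that give, up to constants, the cost of repeated awakenings and the cost of limited foresight.

### 1.1. Motivating Applications

Large pools of options often follow a calendar. Advertising campaigns run in booked slots, contributors work in shifts, and licensed content rotates through a catalogue. These options disappear and come back, so they fall outside ACE. Their availability is nevertheless announced before their quality is observed. Our results quantify the value of this announcement.

### 1.2. Summary of Contributions and Techniques

All results assume full feedback and an oblivious adversary. We place no limit on computation.

#### 1.2.1. Worst-Case Schedules

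For $K=T\ge14/\alpha$, we prove the following rates, with universal constants.

| Schedule | Worst-case minimax $\alpha$-regret |
|---|---|
| Known, at most one awakening per expert (includes ACE) | $\Theta(\alpha^2T)$ |
| Known, at most $r$ awakenings per expert | $\Theta\big(\alpha^2T\ln(1+\min\{r,1/\alpha\})\big)$ |
| Known, arbitrary | $\Theta\big(\alpha^2T\ln(1+1/\alpha)\big)$ |
| Lookahead $h$, arbitrary | $\Theta\big(\frac{\alpha^2T^2}{h}\ln(1+\frac{h}{\alpha T})\big)$ |

One construction gives all the lower bounds. It places a menu of awake sets in the schedule and pays a reward on only one of them. The adversary thereby regains some control over availability after the schedule has been announced.

The upper bounds rest on a covering lemma. Instead of describing the expert that an ordering selects at each round, we describe a list of $m$ experts containing it. On any schedule with $K=T$, a total of $\mathcal O(\frac Tm\log(2m))$ bits specifies such lists for all rounds at once.

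#### 1.2.2. Individual Schedules

We associate with each schedule its *awakening numbers* $D_m$. Roughly, $D_m$ is the largest number of rounds that can be rearranged so that $m$ new experts appear in each.

For known schedules with $K=\mathcal O(T)$ and fixed $\alpha$, sublinear $\alpha$-regret is possible if and only if $D_{\lfloor1/\alpha\rfloor}=o(T)$. In particular, if a learner can secure $51\%$ of the optimum up to $o(T)$, then some learner can secure all of it up to $o(T)$. Among schedules with $T$ experts, ACE maximizes every $D_m$.

### 1.3. Related Works

The closest work is Lunghi et al. (2026), whose bounds we recall in Section 2.3. Their benchmark coincides with the sequences of fresh experts of Mourtada & Maillard (2017), who treat exp-concave losses. Emamjomeh-Zadeh et al. (2021) give efficient algorithms with approximate regret for sleeping experts, where the multiplicative factor applies to losses.

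Shayestehmanesh et al. (2019) study experts that only leave, and show that knowing the order of departure improves ordinary regret by a factor $\sqrt{\log K}$. Their lower bound, like that of Kleinberg et al. (2010), retires an expert once it has done well. Our construction simulates this device inside a fixed schedule. Revealing the schedule is analogous to transductive online learning (Ben-David et al., 1997).

Our covering lemma combines two known ideas. One is Fredman's bound for the set maxima problem, which says that $N$ subsets of an $n$-element set admit at most $\binom{N+n-1}{n-1}$ assignments of maxima (see Graham et al., 1980; Goddard et al., 1993). Running Hedge with this count alone gives an $\alpha$-regret bound of order $\alpha T/\log(1/\alpha)$ for small $\alpha$. The other is the greedy fingerprint of the container method (Kleitman & Winston, 1982).

The number $D_1$ is a close relative of the Grundy covering number (Brešar et al., 2014). Integer thresholds also arise in multiclass PAC learning, where Brukhim et al. (2023) show that the best weak accuracy is the reciprocal of the best list size. Our Corollary 4.3 is an adversarial counterpart for orderings, with an explicit criterion.

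## 2. A Crowd of Scheduled Experts

### 2.1. Sleeping Experts With a Schedule

A *schedule* $\mathcal S=(\mathcal S_1,\dots,\mathcal S_T)$ is a sequence of nonempty subsets of $[K]$. An *instance* consists of a schedule and rewards $X_{i,t}\in[0,1]$, all fixed before play. At round $t$, the learner picks $I_t\in\mathcal S_t$, possibly at random. It earns $X_{I_t,t}$ and observes $X_{i,t}$ for all $i\in\mathcal S_t$.

Expert $i$ *awakens* at round $t$ if $i\in\mathcal S_t\setminus\mathcal S_{t-1}$, where $\mathcal S_0=\varnothing$. A learner has *lookahead* $h\in[T]$ if, before choosing $I_t$, it sees $\mathcal S_\tau$ for all $\tau\le\min\{t+h-1,T\}$. The usual sleeping experts problem has $h=1$. When $h=T$, we say that the schedule is *known*. ACE is the known schedule $\mathcal S_t=[t]$.

**Definition 2.1** (Awakening Number). Let $m\ge1$ be an integer. A sequence of sets $A_1,\dots,A_d$ is *$m$-awakening* if, for every $j$,
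$$|A_j|\ge m+1\qquad\text{and}\qquad|A_j\setminus(A_1\cup\dots\cup A_{j-1})|\ge m.$$
For a family $\mathcal F$, let $D_m(\mathcal F)$ be the greatest length of such a sequence with members in $\mathcal F$. We write $D_m(\mathcal S)$ when $\mathcal F=\{\mathcal S_1,\dots,\mathcal S_T\}$.

The sequence need not follow the order of time. Note that $D_{m+1}\le D_m$. For a family of $N$ subsets of an $n$-element set, $D_m\le\min\{N,n/m\}$.

### 2.2. Learning Goal

For an ordering $\sigma$ and a nonempty set $A$, let $\sigma(A)$ be the highest element of $A$. Define
$$\mathrm{OPT}:=\max_\sigma\sum_{t\in[T]}X_{\sigma(\mathcal S_t),t},\qquad \mathrm{ALG}:=\mathbb E\sum_{t\in[T]}X_{I_t,t}.$$
For $\alpha\in(0,1]$, the *$\alpha$-regret* of a policy $\pi$ is $R_{\alpha,T}(\pi):=\alpha\,\mathrm{OPT}-\mathrm{ALG}$, and $1/\alpha$ is the associated *competitive ratio*. The value of a known schedule is
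$$V_\alpha(\mathcal S):=\inf_\pi\sup_X R_{\alpha,T}(\pi).$$
Policies may depend on $\alpha$, $K$, $T$ and $h$.

### 2.3. Existing Results

For the ACE schedule, Lunghi et al. (2026) prove a lower bound of order $\alpha^2T$ and an upper bound of order $\alpha^{3/2}T\sqrt{\log(1/\alpha)\log\log T}$. When $\mathrm{OPT}\ge\beta T$ for a known constant $\beta$, they obtain $\mathrm{OPT}/\mathrm{ALG}=\widetilde{\mathcal O}(\log\log T)$. They ask whether $\alpha$-regret $\mathcal O(\alpha^cT)$ is attainable for some $c>1$.

## 3. Worst-Case Schedules

### 3.1. A Lower Bound on the $\alpha$-Regret

**Proposition 3.1** (Lower Bounds for Scheduled Experts). *Let $\alpha\in(0,1]$ and $K=T\ge14/\alpha$. For every integer $r\ge1$, there is a schedule in which each expert awakens at most $r$ times and*
$$V_\alpha(\mathcal S)\ge\frac1{448}\,\alpha^2T\ln\big(1+\min\{r,1/\alpha\}\big).\tag{1}$$
*Moreover, for every $h\in[T]$ and every policy $\pi$ with lookahead $h$, there is an instance on which*
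$$R_{\alpha,T}(\pi)\ge\frac1{448}\,\frac{\alpha^2T^2}{h}\ln\Big(1+\frac h{\alpha T}\Big).\tag{2}$$

*Proof Sketch.* Split a pool of $\Theta(1/\alpha)$ experts into $2g$ cells. A phase presents every union of $g$ cells, one per round. The adversary picks a round in which all previously paid experts are asleep, and pays a random awake expert. This is possible for $g$ phases.

Ranking experts by payment time collects all $g$ rewards, whereas the learner wins each with probability at most $\alpha/2$. The number of rounds and awakenings is exponential in $g$, which explains the logarithm. Under limited lookahead, the unpaid experts can be regrouped every $2h$ rounds. Appendix A.1 contains the full proof. $\square$

### 3.2. A Matching Upper Bound

#### 3.2.1. Covering Orderings With Short Lists

Let $\mathcal F$ be a family of nonempty sets. An *$m$-list map* assigns to each $A\in\mathcal F$ a subset $L(A)\subseteq A$ of size at most $m$. A collection $\mathcal L$ of such maps is an *$m$-list cover* if, for every ordering $\sigma$, some $L\in\mathcal L$ satisfies $\sigma(A)\in L(A)$ for all $A\in\mathcal F$.

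**Lemma 3.2** (Covering Lemma). *Let $\mathcal F$ consist of $N$ nonempty subsets of an $n$-element set, and let $D=D_m(\mathcal F)$. Then $\mathcal F$ has an $m$-list cover with*
$$\ln|\mathcal L|\le5D\ln\frac{e(mN+n)}{D},$$
*where the right-hand side is read as $0$ if $D=0$.*

*Proof Sketch.* Scan the sets with more than $m$ elements from the lowest maximum to the highest, and keep those that bring at least $m$ new elements. At most $D$ sets are kept. The maximum of a scanned set is either the maximum of a kept set or one of fewer than $m$ uncovered elements.

Recording the order of the kept sets would cost about $D\ln D$, which would put a factor $\log T$ in the regret. An extension of Fredman's bound lets us recover the lists from three vectors of counts instead. See Appendix A.2. $\square$

#### 3.2.2. The Algorithm

A *plan* is a sequence $P=(P_1,\dots,P_T)$ with $P_t\subseteq\mathcal S_t$ and $|P_t|\le m$. Algorithm 1 runs Hedge (Freund & Schapire, 1997) over plans, and credits each plan with the best reward on its list.

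---
**Algorithm 1** Hedge Over Lists

**Require:** finitely many plans, initial weights $w_1(P)>0$, rate $\eta>0$

1. **for** $t=1,\dots,T$ **do**
2. &emsp;Draw a plan $P$ with probability proportional to $w_t(P)$
3. &emsp;Play a uniformly random member of $P_t$, or any awake expert if $P_t=\varnothing$
4. &emsp;For every plan $P$, set $y_t(P)=\max_{i\in P_t}X_{i,t}$, with $\max\varnothing=0$
5. &emsp;For every plan $P$, set $w_{t+1}(P)=w_t(P)e^{\eta y_t(P)}$
6. **end for**
---

#### 3.2.3. $\alpha$-Regret Guarantees

**Theorem 3.3** (Upper Bounds for Scheduled Experts). *Let $\alpha\in(0,1]$ and $K=T$. Every known schedule in which each expert awakens at most $r$ times satisfies*
$$V_\alpha(\mathcal S)\le\mathcal O\Big(\alpha^2T\ln\big(1+\min\{r,1/\alpha\}\big)\Big).\tag{3}$$
*Moreover, for every $h\in[T]$, there is a policy $\pi$ with lookahead $h$ such that, on every instance,*
$$R_{\alpha,T}(\pi)\le\mathcal O\Big(\frac{\alpha^2T^2}{h}\ln\Big(1+\frac h{\alpha T}\Big)\Big).\tag{4}$$

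*Proof Sketch.* After rounding rewards to $\{0,1\}$, the best ordering earns from a set $W$ of at most $\mathrm{OPT}$ experts. The schedule has at most $2r|W|$ distinct nonempty intersections with $W$. By Lemma 3.2, these admit a small cover by lists of logarithmic length. We run Algorithm 1 on the covers of all sets $W$, with weights that decay geometrically in $|W|$. Restarting every $h$ rounds gives (4). See Appendix A.3. $\square$

Taking $r=1$ gives $\alpha$-regret $\mathcal O(\alpha^2T)$ for ACE, which answers the question of Lunghi et al. with $c=2$. By (1), this rate cannot hold uniformly over schedules with unboundedly many awakenings per expert.

**Corollary 3.4** (Competitive Ratio). *Let $K=T\ge14$, and consider the instances with $\mathrm{OPT}\ge\beta T$ for a known constant $\beta\in(0,1]$. With lookahead $h$, some policy guarantees $\mathrm{OPT}/\mathrm{ALG}=\mathcal O_\beta(T/h)$. If $\beta\le1/112$, no such policy guarantees a ratio below $T/(7h)$.*

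*Proof.* Put $\alpha=h/(xT)$ with $x\ge1$. Then (4) reads $\mathcal O(\alpha T\ln(1+x)/x)$. This is at most $\alpha\beta T/2$ once $x$ is a large enough constant depending on $\beta$. Hence $\mathrm{ALG}\ge\alpha\,\mathrm{OPT}/2$.

For the converse, apply Lemma A.1 with lookahead $h'=\max\{h,14\}$, $\alpha=h'/T$ and $\rho=1$. It gives an instance with $\mathrm{OPT}\ge T/112$ and $\mathrm{ALG}\le\frac{h'}{2T}\mathrm{OPT}\le\frac{7h}{T}\mathrm{OPT}$. $\square$

When the optimum is linear, a constant ratio is thus available on every known schedule. For arbitrary schedules and small $\beta$, it requires seeing a constant fraction of the horizon.

## 4. Individual Schedules

We now fix a known schedule, with arbitrary $K$ and $T$.

### 4.1. A Hidden Awakening Crowd Forces Regret

**Proposition 4.1** (Lower Bound for Every Schedule). *For every schedule $\mathcal S$, integer $m\ge1$, and $\alpha\in(\frac1{m+1},1]$,*
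$$V_\alpha(\mathcal S)\ge\frac14\Big(\alpha-\frac1{m+1}\Big)^2D_m(\mathcal S).$$

*Proof Sketch.* Each set of an $m$-awakening sequence offers $m+1$ possible winners: its $m$ new experts, and the best remaining one. The last option can reveal the winner of another round, possibly one that comes later in time. We therefore pay only on a random $\varepsilon$ fraction of the rounds. The resulting regret is linear in $\varepsilon$, while the leaked information is worth only $\varepsilon^2D_m$. See Appendix B. $\square$

### 4.2. There Is No Other Obstruction

**Theorem 4.2** (Upper Bound for Every Schedule). *Let $\mathcal S$ be a known schedule, $m\ge1$ an integer, and $D=D_m(\mathcal S)$. For every $\alpha\le1/m$,*
$$V_\alpha(\mathcal S)\le\frac1m\sqrt{10\,TD\ln\frac{e(mT+K)}{D}},$$
*where the right-hand side is read as $0$ if $D=0$.*

*Proof Sketch.* Run Algorithm 1 with equal weights on an $m$-list cover of the whole schedule. See Appendix B. $\square$

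**Corollary 4.3** (The Best Ratio Is an Integer). *For each $T$, let $\mathcal S^{(T)}$ be a known schedule with $T$ rounds and $K=\mathcal O(T)$ experts. Let $m^\star$ be the least $m$ such that $D_m(\mathcal S^{(T)})=o(T)$, with $m^\star=\infty$ if there is none. Then, for every fixed $\alpha\in(0,1]$,*
$$V_\alpha(\mathcal S^{(T)})=o(T)\iff\alpha\le1/m^\star.$$

*Proof.* Let $m=\lfloor1/\alpha\rfloor$, so that $\frac1{m+1}<\alpha\le\frac1m$. If $V_\alpha=o(T)$, then $D_m=o(T)$ by Proposition 4.1. The converse follows from Theorem 4.2, since $x\ln(1/x)\to0$ as $x\to0$. As $D_m$ is nonincreasing in $m$, the condition $D_m=o(T)$ is equivalent to $m\ge m^\star$, that is, to $\alpha\le1/m^\star$. $\square$

*Remark 4.4.* Every value occurs with $K=T$. A schedule that cycles through $\lfloor T/m\rfloor$ disjoint sets of size $m$ has $m^\star=m$. The ACE schedule has $D_m=\lfloor(T-1)/m\rfloor$ for all $m$, and so $m^\star=\infty$. No schedule on $T$ experts has a larger $D_m$, because an $m$-awakening sequence of length $d\ge1$ covers at least $dm+1$ experts.

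## 5. Open Problem: Efficient Learning on Known Schedules

Algorithm 1 may maintain exponentially many plans. Ordinary ordering regret is known to face computational barriers when availability is adversarial (Kanade & Steinke, 2014). Our setting relaxes both the goal and the uncertainty, which suggests the following question.

*When $K=T$ and $\mathrm{OPT}=\Omega(T)$, can a polynomial-time learner earn a constant fraction of $\mathrm{OPT}$ on every known schedule?*

## A. Omitted Proofs for Worst-Case Schedules

### A.1. The Construction

**Lemma A.1.** *Let $\alpha\in(0,1]$, $K=T\ge14/\alpha$, $2\le h\le T$, and $1\le\rho\le\max\{1,h/(\alpha T)\}$. There are an integer $g\ge\max\{1,\frac12\ln(1+\rho)\}$, a number*
$$G\ge\frac{gT\min\{h,\alpha T\}}{112\,h},$$
*and a distribution over instances with the following properties.*

1. *Every instance has $\mathrm{OPT}=G$.*
2. *Every policy with lookahead $h$ has expected reward at most $\alpha G/2$.*
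3. *If $h=T$, the schedule is deterministic and each expert awakens at most $\rho$ times.*

*Proof.* **Parameters.** Let $\ell_g=\frac g2\binom{2g}{g}$. Then $\ell_1=1$ and $\ell_{g+1}/\ell_g=4+2/g\le6$. Take the largest $g$ with $\ell_g\le\rho$. Since $\rho<\ell_{g+1}\le6^g$, we have $1+\rho\le7^g\le e^{2g}$. Also $g\le\ell_g\le\rho\le1/\alpha$. Setting $s=\lceil2/(\alpha g)\rceil$, we obtain
$$gs\ge2/\alpha,\qquad2gs\le4/\alpha+2g\le6/\alpha.$$

**The gadget.** A gadget uses a pool of $2gs$ experts, split into $2g$ cells of size $s$. It has $g$ phases. In each phase, each of the $\binom{2g}{g}$ unions of $g$ cells is the awake set for one round, in a fixed order. The gadget lasts $2\ell_g$ rounds, and each expert of the pool is awake in exactly $\ell_g$ of them. Its schedule depends only on the pool.

The *paying round* of a phase is its first round in which all experts paid earlier in the gadget are asleep. Such a round exists, because those experts occupy at most $g-1$ cells. In the paying round, one of the $gs$ awake experts is drawn uniformly and paid reward $1$. All other rewards are $0$.

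**The instance.** Cut the first $h\lfloor T/h\rfloor$ rounds into blocks of length $h$, and call the odd-numbered blocks *stages*. There are $k\ge T/(4h)$ stages. Each stage begins with
$$b=\min\big\{\lfloor h/(2\ell_g)\rfloor,\ \lfloor\alpha T/14\rfloor\big\}$$
consecutive gadgets. Their pools are disjoint and consist of the lowest-numbered experts of $[T-1]$ that were not paid in earlier stages. In every round outside the gadgets, only expert $T$ is awake, and its reward is $0$.

The gadgets fit in the stage by the choice of $b$. They need at most $\frac{\alpha T}{14}\cdot\frac6\alpha=\frac{3T}7\le\frac T2-1$ experts. Every phase has at least two rounds, so at most $T/2$ experts are ever paid, and enough unpaid experts always remain.

We have $h/(2\ell_g)\ge\min\{h,\alpha T\}/2\ge1$ and $\alpha T/14\ge1$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, it follows that $b\ge\min\{h,\alpha T\}/28$. Hence the number $G=kbg$ of paying rounds satisfies the stated bound.

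**The optimum.** A paid expert is asleep in every later paying round. This holds within its gadget by design, within its stage because the pools are disjoint, and in later stages because it is excluded from the pools. Rank the paid experts above the others, with earlier payments higher. This ordering collects all $G$ rewards.

**The learner.** Consider a phase, and condition on the draws of all earlier phases and on the learner's randomness. This fixes the paying round $t$ and all rewards before it. Round $t+h-1$ precedes the next stage, so the visible part of the schedule is fixed as well. Therefore $I_t$ is fixed, and it is paid with probability $1/(gs)\le\alpha/2$. Summing over the phases gives Property 2.

If $h=T$, there is a single stage, so the pools are deterministic. Each pool expert awakens at most $\ell_g\le\rho$ times, and expert $T$ awakens at most once. $\square$

*Proof of Proposition 3.1.* Under the distribution of Lemma A.1, every policy with lookahead $h$ has average $\alpha$-regret at least
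$$\frac{\alpha G}2\ge\frac{g\,\alpha T\min\{h,\alpha T\}}{224\,h}.\tag{5}$$
Taking $h=T$ and $\rho=\min\{r,1/\alpha\}$ gives (1).

For (2), write $x=h/(\alpha T)$, so that the target is $\frac{\alpha T}{448}\cdot\frac{\ln(1+x)}x$. If $x\ge1$, take $\rho=x$ and use $g\ge\frac12\ln(1+x)$. If $x<1$, apply the lemma with $\rho=1$ and lookahead $\max\{h,2\}<\alpha T$, which can only help the learner. Then (5) is at least $\alpha T/224$, which suffices because $\ln(1+x)\le x$. $\square$

### A.2. The Covering Lemma

Let $J$ be a finite set with an ordering $\tau$, and let $k\ge0$ be an integer. For $u\in\mathbb Z_{\ge0}^J$, let $\mathrm{top}_k^\tau(u)$ be the vector obtained by taking $\min\{k,\|u\|_1\}$ units from $u$, exhausting higher coordinates first. For $k=1$, the next lemma yields Fredman's bound.

**Lemma A.2.** *Fix $k$ and vectors $u^1,\dots,u^p\in\mathbb Z_{\ge0}^J$. If two orderings $\tau,\tau'$ satisfy $\sum_a\mathrm{top}_k^\tau(u^a)=\sum_a\mathrm{top}_k^{\tau'}(u^a)$, then $\mathrm{top}_k^\tau(u^a)=\mathrm{top}_k^{\tau'}(u^a)$ for every $a$.*

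*Proof.* Choose $c\in\mathbb R^J$ with distinct entries, larger on coordinates that are higher in $\tau$. Then $\mathrm{top}_k^\tau(u^a)$ is the unique maximizer of $\langle c,v\rangle$ subject to $0\le v\le u^a$ and $\|v\|_1=\min\{k,\|u^a\|_1\}$. The vector $\mathrm{top}_k^{\tau'}(u^a)$ is feasible for the same problem. The differences $\langle c,\mathrm{top}_k^\tau(u^a)-\mathrm{top}_k^{\tau'}(u^a)\rangle$ are thus nonnegative and sum to zero. Each of them vanishes, and uniqueness gives the claim. $\square$

*Proof of Lemma 3.2.* Call $A\in\mathcal F$ *large* if $|A|>m$. On all other sets, put $L(A)=A$. If there is no large set, then $D=0$ and this single map is a cover. Otherwise, we build a map from each ordering $\sigma$ and count the maps that arise.

**Building the map.** Scan the large sets from the lowest $\sigma(A)$ to the highest, breaking ties arbitrarily. Keep a set if it has at least $m$ elements outside the union of the sets kept so far. The first set is always kept. The kept sets $F_1,\dots,F_d$ form an $m$-awakening sequence, so $1\le d\le D$.

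Let $U_0=\varnothing$ and $U_j=F_1\cup\dots\cup F_j$. Partition the ground set into the *cells* $C_j=U_j\setminus U_{j-1}$ for $j\le d$, together with the complement $C_{d+1}$ of $U_d$. Let $Z=\{\sigma(F_1),\dots,\sigma(F_d)\}$.

For a large set $A$, let $j(A)$ be the least $j$ with $|A\setminus U_j|\le m-1$. It exists by the scanning rule, and $j(A)\ge1$. Define
$$H(A)=A\setminus U_{j(A)},\qquad L(A)=H(A)\cup\{\sigma(A\cap Z)\},$$
omitting the last element if $A\cap Z=\varnothing$. Then $|L(A)|\le m$.

**The list contains the maximum.** Let $j$ be the number of kept sets just after $A$ is scanned. Then $|A\setminus U_j|\le m-1$, so $A\setminus U_j\subseteq H(A)$. This settles the case $\sigma(A)\notin U_j$.

Suppose instead that $\sigma(A)\in U_j$. By the scanning order, $\sigma(F_j)$ is the highest element of $U_j$, and it is no higher than $\sigma(A)$. Hence $\sigma(A)=\sigma(F_j)\in Z$, and so $\sigma(A)=\sigma(A\cap Z)\in L(A)$.

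**Counting the maps.** Write $\binom{a}{\le D}=\sum_{i\le D}\binom ai$. We show that the following five items determine $L$, and we bound the number of choices for each given the previous ones.

1. *The unordered family $\{F_1,\dots,F_d\}$.* There are at most $\binom N{\le D}$ choices. From now on, each cell $C_j$ with $j\le d$ is labelled by the set $F_j$, and $C_{d+1}$ by a special symbol. The indices $j$ are never recorded.

2. *The size of the cell of each kept set.* There are at most $\binom{n+D}D$ choices. An element of $U_d$ belongs to the cell of the earliest kept set containing it. Apply Lemma A.2 with $k=1$ and the kept sets as coordinates, earlier sets being higher. Use one vector per element, indicating the kept sets that contain it. These vectors depend only on item 1, and the sum in the lemma is item 2. Items 1 and 2 therefore determine the labelled cells.

3. *The sum $\sum_Av^A$ over large sets.* Here $u^A$ has entry $|A\cap C|$ at each cell $C$, and $v^A=\mathrm{top}_{m-1}^\tau(u^A)$, where $\tau$ ranks later cells higher. The sum has $d+1$ entries, and their total is known and at most $mN$. So there are at most $\binom{mN+D}D$ choices. By Lemma A.2, items 1–3 determine every $v^A$.

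   They also determine $H(A)$, which is the union of the sets $A\cap C$ with $v^A_C=u^A_C$. Indeed, the cells after $C_{j(A)}$ are taken in full, $C_{j(A)}$ is not taken in full by the minimality of $j(A)$, and nothing is taken from earlier cells.

4. *The set $Z$.* There are at most $\binom n{\le D}$ choices.

5. *For each $z\in Z$, the number of large sets $A$ with $\sigma(A\cap Z)=z$.* There are at most $\binom{N+D}D$ choices. By Lemma A.2 with $k=1$, applied to the indicator vectors of the sets $A\cap Z$, items 4 and 5 determine every $\sigma(A\cap Z)$.

Since $D\le\min\{N,n\}$, each of the five counts is at most $\binom{mN+n}{\le D}\le(e(mN+n)/D)^D$. Multiplying them proves the lemma. $\square$

### A.3. The Upper Bounds

**Lemma A.3.** *Let $\Phi_t=\sum_Pw_t(P)$. For every plan $P$, Algorithm 1 satisfies*
$$m(e^\eta-1)\,\mathrm{ALG}\ge\eta\sum_ty_t(P)+\ln w_1(P)-\ln\Phi_1.$$

*Proof.* Let $\bar y_t=\sum_Pw_t(P)y_t(P)/\Phi_t$. Lists have at most $m$ members, so the expected reward at round $t$ is at least $\bar y_t/m$. The inequality $e^{\eta y}\le1+(e^\eta-1)y$ on $[0,1]$ gives $\ln\Phi_{t+1}\le\ln\Phi_t+(e^\eta-1)\bar y_t$. Sum over $t$ and use $\Phi_{T+1}\ge w_{T+1}(P)$. $\square$

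**Lemma A.4.** *Let $K\ge T$, and let $\mathcal S$ be a known schedule with at most $r$ awakenings per expert. Put $\rho=\min\{2r,T/(\alpha K)\}$. Some policy has $\alpha$-regret $\mathcal O(\alpha^2K\ln(2+\rho))$ for all rewards.*

*Proof.* Let $m$ be the least positive integer with
$$5\ln\big(em(1+m\rho)\big)\le m.\tag{6}$$
The left-hand side is at most $5+10\ln m+5\ln(1+\rho)$, so $m=\mathcal O(\ln(2+\rho))$. We prove the bound $9\alpha^2mK$.

If $\alpha m>1/e$, every policy has $\alpha$-regret at most $\alpha T\le e\alpha^2mK$. Otherwise, define $\eta\ge1$ by $e^\eta=1/(\alpha m)$.

**Plans and weights.** For $W\subseteq[K]$, let $\mathcal F_W$ be the family of nonempty sets $\mathcal S_t\cap W$. The intersection is empty at $t=0$ and changes only when a member of $W$ awakens or falls asleep. Hence $|\mathcal F_W|\le\min\{2r|W|,T\}$. With $n'=|W|+\alpha K$, this gives $|\mathcal F_W|\le\rho n'$. Also $D_m(\mathcal F_W)\le n'/m$.

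The function $x\mapsto x\ln(eM/x)$ is increasing on $(0,M]$. Taking $M=n'(1+m\rho)$, Lemma 3.2 and (6) yield an $m$-list cover $\mathcal L_W$ of $\mathcal F_W$ with
$$\ln|\mathcal L_W|\le\frac{5n'}m\ln\big(em(1+m\rho)\big)\le|W|+\alpha K.$$
For each $W$ and each $L\in\mathcal L_W$, create the plan $P_t=L(\mathcal S_t\cap W)$, with $L(\varnothing)=\varnothing$. Give it weight $e^{(1-\eta)|W|}$. Then
$$\Phi_1\le e^{\alpha K}\sum_{W\subseteq[K]}e^{(2-\eta)|W|}=e^{\alpha K}(1+e^2\alpha m)^K\le e^{9\alpha mK}.$$

**Binary rewards.** Let $\sigma^\star$ be optimal, and let $W$ be the set of experts from which it collects a reward at least once. Then $|W|\le\mathrm{OPT}$. Whenever $\sigma^\star$ collects a reward at round $t$, we have $\sigma^\star(\mathcal S_t)=\sigma^\star(\mathcal S_t\cap W)$. Some plan built from $\mathcal L_W$ therefore satisfies
$$\sum_ty_t(P)\ge\mathrm{OPT},\qquad\ln w_1(P)\ge(1-\eta)\,\mathrm{OPT}.$$
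By Lemma A.3,
$$\mathrm{ALG}/\alpha=me^\eta\,\mathrm{ALG}\ge m(e^\eta-1)\,\mathrm{ALG}\ge\mathrm{OPT}-9\alpha mK,$$
which is the claimed bound.

**General rewards.** After each round, the learner replaces each observed $X_{i,t}$ by an independent Bernoulli variable with that mean, and feeds these variables to the policy above. The choice $I_t$ is independent of the coins of round $t$, so rounding preserves the learner's expected reward. It also preserves the expected reward of every fixed ordering, so the expected rounded optimum is at least $\mathrm{OPT}$. Averaging the binary guarantee over the coins completes the proof. $\square$

*Proof of Theorem 3.3.* Lemma A.4 with $K=T$ gives (3).

For (4), let $x=h/(\alpha T)$. If $x<1$, the trivial bound $\alpha T$ suffices, because $\ln(1+x)/x\ge\ln2$. If $x\ge1$, cut time into at most $2T/h$ blocks of length at most $h$. The schedule of a block is visible at its first round. Run the policy of Lemma A.4 separately on each block, with all $T$ experts and the block length as horizon. The parameter $\rho$ of each run is at most $x$. Since $\mathrm{OPT}$ is at most the sum of the block optima, the total $\alpha$-regret is
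$$\mathcal O\Big(\frac Th\,\alpha^2T\ln(2+x)\Big)=\mathcal O\Big(\frac{\alpha^2T^2}h\ln(1+x)\Big).\qquad\square$$

## B. Omitted Proofs for Individual Schedules

*Proof of Proposition 4.1.* Let $D=D_m(\mathcal S)$, and let $A_j=\mathcal S_{t_j}$, $j\in[D]$, be an $m$-awakening sequence. The rounds $t_j$ are distinct. Choose $B_j\subseteq A_j\setminus\bigcup_{k<j}A_k$ with $|B_j|=m$. The sets $B_j$ are disjoint, and $A_j\cap B_k=\varnothing$ whenever $k>j$.

**A random ordering.** Fix a base ordering that lists, from highest to lowest, the experts in no $B_j$, then $B_1$, then $B_2$, and so on. Draw each $\xi_j$ independently and uniformly from $B_j\cup\{\bot\}$. Obtain $\sigma_\xi$ by moving the experts $\xi_j\ne\bot$ above all others, with larger $j$ ranked higher. Let $z_j=\sigma_\xi(A_j)$.

If $\xi_j\ne\bot$, then $z_j=\xi_j$. If $\xi_j=\bot$, then $z_j\notin B_j$, because the nonempty set $A_j\setminus B_j$ lies entirely above $B_j$. Thus, when the other coordinates of $\xi$ are fixed, the $m+1$ values of $\xi_j$ give distinct values of $z_j$.

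**Rewards.** Put $\varepsilon=\frac12(\alpha-\frac1{m+1})$. Let $Q\subseteq[D]$ contain each index independently with probability $\varepsilon$, independently of $\xi$. Set $X_{z_j,t_j}=1$ for $j\in Q$, and set all other rewards to $0$. The ordering $\sigma_\xi$ collects every reward, so $\mathbb E[\mathrm{OPT}]=\varepsilon D$.

**The learner.** Call $j$ *exposed* if $z_k=\xi_j$ for some $k\in Q\setminus\{j\}$. Fix a set $Q$ containing $j$, the learner's randomness, and all coordinates of $\xi$ except $\xi_j$.

Suppose that the value $\xi_j=i\in B_j$ leaves $j$ unexposed. Changing it to $\bot$ moves $i$ down and preserves the relative order of all other experts. Since $i$ is not the maximum of any $A_k$ with $k\in Q\setminus\{j\}$, none of these maxima changes.

All values of $\xi_j$ that leave $j$ unexposed therefore produce the same rewards outside round $t_j$, and hence the same choice $I_{t_j}$. This choice equals $z_j$ for at most one of these values. Consequently,
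$$\mathbb P(j\in Q,\ I_{t_j}=z_j)\le\frac\varepsilon{m+1}+\mathbb P(j\in Q,\ j\text{ is exposed}).$$
The variables $z_k$ do not depend on $Q$, and each of them equals $\xi_j$ for at most one $j$. Hence
$$\sum_j\mathbb P(j\in Q,\ j\text{ is exposed})\le\varepsilon^2\sum_k\sum_{j\ne k}\mathbb P(z_k=\xi_j)\le\varepsilon^2D.$$
The average $\alpha$-regret of any policy is therefore at least
$$\varepsilon\Big(\alpha-\frac1{m+1}-\varepsilon\Big)D=\frac14\Big(\alpha-\frac1{m+1}\Big)^2D.\qquad\square$$

*Proof of Theorem 4.2.* If $D=0$, every awake set has at most $m$ members, and uniform play earns at least $\mathrm{OPT}/m$.

Otherwise, let $\Lambda=5D\ln(e(mT+K)/D)$. By Lemma 3.2, the family of awake sets has an $m$-list cover of size at most $e^\Lambda$. Run Algorithm 1 on the plans $P_t=L(\mathcal S_t)$, with unit weights. One of these plans satisfies $\sum_ty_t(P)\ge\mathrm{OPT}$. Lemma A.3, together with $\eta/(e^\eta-1)\ge1-\eta/2$ and $e^\eta-1\ge\eta$, gives
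$$m\,\mathrm{ALG}\ge\frac{\eta\,\mathrm{OPT}-\Lambda}{e^\eta-1}\ge\mathrm{OPT}-\frac{\eta T}2-\frac\Lambda\eta.$$
Choose $\eta=\sqrt{2\Lambda/T}$. For every $\alpha\le1/m$, we obtain $\alpha\,\mathrm{OPT}-\mathrm{ALG}\le\sqrt{2T\Lambda}/m$, which is the stated bound. $\square$
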